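# Location-Minimal Register Automata Cannot Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms for register automata aim at small models, and the recent algorithm $SL^\lambda_=$ is stated to return a model with the least number of locations. We show that no algorithm can do this when the minimum ranges over all deterministic register automata with the guards and assignments of that work. For every $K\ge 3$, it is undecidable to distinguish automata that have an equivalent with three locations from those whose equivalents all need more than $K$. The minimum therefore cannot be approximated within any function of itself. For complete automata, it is undecidable whether four locations suffice. We also show that a small change to the model reverses the answer: if registers may be empty, a location-minimal automaton can be computed, even though no bound on its registers is given.

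## 1 Introduction

*Active automata learning* [4] builds a model of a component from tests and counterexamples. When the component stores and compares data, such as session identifiers, a natural model is the *register automaton* (RA) [15]. The algorithms $SL^*$ [11], $SL^\lambda$ [13] and $SL^\lambda_=$ [14] infer a succinct form of RA [10]. Several registers may hold the same value, and a transition compares its input with only some of the registers.

The purpose of this form is to keep the control structure small, so one wants to know how small a learner can make it. Fiterău-Broştean, Jonsson, Sagonas and Tåquist state that $SL^\lambda_=$ reaches the minimum number of locations [14, Theorem 1]. Their argument identifies locations with classes of a Nerode-style equivalence. However, their definition of RAs lets an assignment copy a value into several registers, and then one location can serve many classes. The number of classes is therefore not a lower bound.

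This paper shows that the true minimum is out of reach of every algorithm.

- For the RAs of [14], the least number of locations is not computable, and cannot be approximated within any function of itself (Theorem 1). This holds even if the learner is given an automaton for the target language.
- Exact minimization remains undecidable if all automata must be complete (Theorem 2).
- If registers may be empty, a location-minimal automaton is computable (Theorem 3).

The minimality claim of [14] must thus be read relative to a narrower class of automata. Our results do not concern the convergence of $SL^\lambda_=$ or its measured performance.

**Related Work.** Earlier minimization theorems restrict how registers are used. Benedikt, Ley and Puppis [7] store distinct values in a fixed order. Cassel et al. [10] obtain minimality within a structurally restricted class of succinct RAs. Balachander et al. [5] allow registers to be permuted and place minimization between graph isomorphism and NP. Minimal nominal automata [9] count orbits of states, not locations. Li, Tang and Yen [16] observe that states can be traded for registers once a state no longer fixes the relations between its registers, and they work in the class where it does.

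Undecidability is known for determinizing a *nondeterministic* RA [12] and for minimizing the registers of min-plus automata [1]. Over fields, the state–register trade-off is decidable [6]. We know of no earlier undecidability result for minimizing deterministic RAs over equality.

We borrow several tools. Simulating a right-to-left automaton in registers is standard for streaming transducers [2]. Tracing values to input positions follows origin semantics [8], and our queue systems are Wang's lag systems [17]. The summaries used for Theorem 3 resemble those for modular strategies [3].

## 2 Main Ideas

Consider words that start with two values $d_1,d_2$, and then carry $d_1$ at every $n$th step and $d_2$ at all other steps. For $n\geq 3$ there are at least $n$ residual languages up to renaming. Three locations nevertheless suffice: put $d_1$ in one register and $d_2$ in $n-1$ others, and rotate them at each step.

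Copying has a limit. Whether the value read at position $t$ is later passed to register $x$ depends only on the transitions taken from $t$ onwards. A register that selects this value after one history selects it after every history with the same ending.

Sharing a location also has a price. If one prefix needs a guard $p=x$ there, every prefix reaching that location inherits the guard. Even when the test is pointless, $x$ holds some value, which we call a *filler*. Suppose the language forbids a stored value $c$ at this step. Then the filler must be certain to differ from $c$, so the two must have been compared when the later one was read.

Our language supplies *tokens*, each compared with a set of forbidden values. A token's *color* says which set this is. At certain steps the automaton needs a filler of a prescribed color. Colors depend on earlier parts of the history, so the choice of a token after one history constrains the automaton after others.

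We arrange that choosing a token from the $i$th block of the input forces the next choice to come from block $i+1$. The choices then follow the front of a queue that simulates a Turing machine. A token from every block in the queue must be stored, so finitely many registers suffice only if the machine halts.

## 3 Main Concepts

We recall the model of [14] and then introduce our tools for reasoning about paths. A *data symbol* $\alpha(d)$ consists of an action from a finite set and a value from an infinite domain. A *word* is a finite sequence of data symbols.

**Register Automata.**

**Definition 1.** An RA has finitely many locations, each accepting or rejecting, and a finite register set $X(l)$ for each location $l$. The initial location $l_0$ has no registers. Each of its finitely many transitions, from $l$ to $l'$ say, has

- an action;
- an *equality guard* $p=x$ with $x\in X(l)$, or an *else-guard* $\bigwedge_{x\in Y}p\ne x$ with $Y\subseteq X(l)$, where $p$ is the input value;
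- an assignment, which is any map $X(l')\to X(l)\cup\{p\}$.

A *state* is a location with values for its registers. Runs and acceptance are as usual. An RA is *deterministic* if each data symbol enables at most one transition in each reachable state, and *complete* if it enables at least one. As in [14], the definition does not require completeness.

The language of a deterministic RA has finitely many residuals up to renaming, that is, it has finite index. Determinism, and equivalence of deterministic RAs, are decidable by exploring equality patterns of registers.

**Paths and Origins.** A *path* is a sequence of consecutive transitions from $l_0$. Its *else-positions* are the positions of transitions with else-guards. In every state, every outgoing transition is enabled by some value. Hence each path has a *generic word*, which reads a new value at each else-position and the tested register's value at each other position.

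The value read at an else-position $j$ has *origin* $j$. Assignments pass origins along with values. The origin of an equality transition, and of the value it reads, is that of the tested register. Else-positions $i<j$ are *separated* if the guard at $j$ mentions a register whose origin is $i$.

An RA is *trimmed* if every location lies on a path to an accepting location.

**Lemma 1.** Let a trimmed deterministic RA with at most $K$ locations accept a prefix-closed language $\mathcal L$.

(a) Every word read along a path is in $\mathcal L$.

(b) Let two paths end with the same $m$ transitions. If a register's origin after one path is among the last $m$ positions, it is the corresponding position after the other.

(c) If two else-positions are not separated, identifying their values in the generic word gives a word read along the same path.

(d) Let $i<j$ be separated. Suppose $\mathcal L$ contains the first $j-1$ symbols of the generic word followed by the action of $j$ with the value of $i$. Then the first $j-1$ transitions can be followed by an equality transition for that action with origin $i$.

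(e) Each location has at most $K-1$ equality transitions per action.

*Proof.* For (a), the run can be continued to an accepting location. For (b), origins are found by tracing assignments and equality guards backwards. For (c), no else-guard compares the two identified values.

For (d), determinism makes the accepting run follow the first $j-1$ transitions. The guard at $j$ then fails. There is no second else-transition for the action, since a new value would enable both. So the run takes an equality transition.

For (e), each location is reached by a word of length at most $K-1$, and by determinism the tested registers hold different values. ∎

## 4 The Reduction

We turn a Turing machine $T$ into a queue system (Section 4.1) and the queue system into a data language (Section 4.2). We then describe the small acceptor that exists when $T$ halts (Section 4.3). Halting always refers to the blank tape.

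### 4.1 Queue Systems

A *queue system* has a finite alphabet $\Delta$, a start word $q_1$, and a partial map $P:\Delta^2\to\Delta\cup\Delta^2$. Its steps are $aa'v\to a'v\,P(a,a')$, whenever $P(a,a')$ is defined. Appendix A proves the following lemma.

**Lemma 2.** From $T$ one can compute a queue system with these properties. If $T$ does not halt, there is an infinite sequence $q_1\to q_2\to\cdots$ of words of unbounded length. If $T$ halts, there is a finite set $W\subseteq\Delta^+$ such that

- (W1) $q_1\in W$;
- (W2) if $u\to v$, then $u\in W$ iff $v\in W$;
- (W3) no word of $W$ is a proper suffix of another.

### 4.2 The Language

The *colors* are $00,01,10,11$, with bitwise addition $\oplus$. The *names* are a name $e$ and the elements of five disjoint sets $B$ and $C_\gamma$, where $\gamma$ ranges over colors and $e\notin C_\gamma$. There are two variants:

- *wide*: $K\ge3$ is given, $e\in B$, $|B|=K+1$ and $|C_\gamma|=K$;
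- *narrow*: $K=3$, $B=\emptyset$ and $|C_\gamma|=1$.

The language $\mathcal L$ consists of all prefixes of words
$$\mathsf{init}(d)\ \mathsf{load}_{x_1}(d_1)\cdots\mathsf{load}_{x_k}(d_k)\ \mathsf{new}(d')\ v\qquad(k\ge0)$$
in which $d'\neq d$ and the *body* $v$ obeys rules (R1)–(R3) below. The first symbol gives every name the value $d$. Each $x_i$ is a name other than $e$, and its load changes its value to $d_i$. We write $e$ also for the value $d$, and $f$ for $d'$.

**Format.** The body actions are $\mathsf{res}_\gamma$, $\mathsf{tok}_\gamma$, $\mathsf{let}_a$ for $a\in\Delta$, $\mathsf{pick}_1$, $\mathsf{pick}_2$ and $\mathsf{show}$. In addition there are actions $\tau^k$ and $\tau_k$ for $\tau\in\{\mathsf{sec},\mathsf{mark},\mathsf{ask},\mathsf{chk}\}$ and $0\le k\le K$. We write $\langle\tau\rangle$ for any pair $\tau^k\tau_{k'}$, and call the pair *flagged* if $k=k'$. Define
$$\begin{aligned}
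\mathit{Head}&=\langle\mathsf{sec}\rangle\ \mathsf{res}_{00}\,\mathsf{res}_{01}\,\mathsf{res}_{10}\,\mathsf{res}_{11},\\
\mathit{Block}&=\langle\mathsf{mark}\rangle\ \mathsf{tok}_{00}\,\mathsf{tok}_{01}\,\mathsf{tok}_{10}\,\mathsf{tok}_{11}\ \mathsf{let}_a\quad(a\in\Delta),\\
\mathit{Audit}&=\mathsf{pick}_1\,\mathsf{pick}_2\ \langle\mathsf{ask}\rangle\,\langle\mathsf{chk}\rangle .
\end{aligned}$$
We call $a$ the *letter* of the block. A body is *well-formed* if its actions form a prefix of a sequence in $\mathit{Head}\,(\mathit{Block}\cup\mathit{Audit})^*$. Ill-formed bodies are also allowed in $\mathcal L$.

Call a pair of consecutive actions *legal* if it occurs in $\mathsf{new}$ followed by some well-formed body. No action has two places in the format. So a body is well-formed exactly when all consecutive pairs from $\mathsf{new}$ onwards are legal.

**Values.** A *token* is a symbol with action $\mathsf{res}_\gamma$ or $\mathsf{tok}_\gamma$. A *request* is a symbol with action $\mathsf{ask}_k$ or $\mathsf{chk}_k$. A request that completes a flagged pair is a *probe*.

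- (R1) A token, or a request other than a probe, has a color $\gamma$ if the body up to and including it is well-formed. Its value must then differ from the values of all names in $B\cup C_\gamma$. Every other token or request must differ from $e$.
- (R2) A pick has value $e$ or $f$. Its *bit* is $0$ or $1$, respectively.
- (R3) A $\mathsf{show}$ directly after a probe with value $f$ has value $f$. All remaining symbols have value $e$.

**Colors.** Let $h=1$ if $\langle\mathsf{sec}\rangle$ is flagged and $h=0$ otherwise. The *marked block* is the first block whose $\langle\mathsf{mark}\rangle$ is flagged. Put $s(j)=01$ if block $j$ is marked, $s(j)=10$ if block $j-1$ is marked, and $s(j)=00$ otherwise.

| Symbol | Color |
|---|---|
| $\mathsf{res}_\gamma$ | $\gamma$ |
| $\mathsf{tok}_\gamma$ in block $j$ | $\gamma\oplus h\cdot s(j)$ |
| $\mathsf{ask}_k$ | $b_1b_2$, the bits picked in this audit |
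| $\mathsf{chk}_k$ | $\beta\beta$, where $\beta$ is the check bit |

To define the check bit, let $u$ be the letters read so far from the marked block onwards, or the empty word if no block is marked. Let $u'$ and $b_2'$ be the values of $u$ and $b_2$ at the previous audit, if there is one. The first applicable case gives
$$\beta=\begin{cases}b_2\oplus h&\text{if }u=q_1,\\ b_1\oplus b'_2&\text{if }u'=aa'v\text{ and }u=u'P(a,a')\text{ for some }a,a',v,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

All of this needs only finite *control information*. For (1), it suffices to compare $u$ with $q_1$ and to remember the bits, the first two letters of $u$ and $u'$, and up to three letters since the previous audit.

We can therefore compute a deterministic RA $\mathcal M$ for $\mathcal L$. It keeps the control information in its location, and the values of the names and $f$ in its registers. In the narrow variant, each step tests at most one register, or the two distinct values $e$ and $f$. Adding a sink then makes $\mathcal M$ complete and preserves determinism.

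### 4.3 An Acceptor with Three Locations

Assume that $T$ halts. We use accepting locations $l_0,l_1,l_2$. The action $\mathsf{init}$ leads to $l_1$, the loads loop there, and $\mathsf{new}$ with guard $p\ne e$ leads to $l_2$. The set $\Lambda$ of loops at $l_2$ consists of

- one else-transition for each token action;
- one equality transition and one else-transition for each request action;
- two equality transitions, numbered $0$ and $1$, for each pick action;
- one equality transition for each other body action.

We specify what the guard registers should hold after a sequence $\rho\in\Lambda^*$. The following lemma supplies the assignments.

**Lemma 3.** Let $S\subseteq\Lambda^+$ be regular, and let a finite automaton map each $\rho$ to a *default*, which is a name or $f$. With finitely many registers one can maintain this value: the one read first in the shortest suffix of $\rho$ that lies in $S$, or the default's value if there is no such suffix.

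*Proof.* Take a deterministic finite automaton, with transition function $\delta$, that reads $\rho$ backwards, recognizes the reversal of $S$, and outputs the default. Use a register $x_z$ for each of its states $z$. On $\mathsf{new}$, set $x_z$ to the value of the output of $z$. On a loop $t$, set $x_z:=p$ if $\delta(z,t)$ is accepting, and $x_z:=x_{\delta(z,t)}$ otherwise. Unwinding these assignments shows that the register of the initial state holds the required value. ∎

**Picks.** At an audit of a well-formed body, consider the letters of all blocks so far. By (W3), at most one suffix lies in $W$. Put $D=D_1D_2=s(j)$ if that suffix starts at block $j$, and $D=00$ if there is none. Transition number $y_r$ of $\mathsf{pick}_r$ tests the value whose bit is
$$b_r=y_r\oplus h\cdot D_r.\tag{2}$$
If the body including the pick is ill-formed, use $b_r=y_r$.

**Fillers.** The equality transition of a request action $\alpha$ tests a filler, given by Lemma 3 with default $f$. Call a sequence in $\Lambda^+$ *clean* if appending $\alpha$ leaves all its consecutive pairs legal and does not create a probe. The set $S$ consists of the following clean sequences.

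- For $\alpha=\mathsf{ask}_k$, let $y=y_1y_2$ be the numbers of the last two pick transitions. Take the sequences that start with $\mathsf{tok}_y$ and whose letters spell a word of $W$, and those that start with $\mathsf{res}_y$.
- For $\alpha=\mathsf{chk}_k$, take the sequences that start with $\mathsf{res}_{\beta_0\beta_0}$. Here $\beta_0$ is (1) evaluated on the sequence with $h=0$ and with transition numbers in place of bits.

**Other guards.** Each else-guard excludes the values forbidden by (R1), and for a request also the filler. The remaining equality transitions test the value prescribed by (R3).

Since $W$ is finite, a finite automaton computes $D$ and the bits (2) from $\rho$. A probe has filler $f$, so $\rho$ also shows whether its value was $f$. A finite automaton thus recovers all control information from $\rho$. Lemma 3 with $S=\emptyset$ then provides all guard registers other than the fillers. Call the resulting RA $\mathcal A_3$.

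## 5 Undecidability and Computability

We now state the main results. Theorems 1 and 2 are proved in Appendix B, and Theorem 3 in Appendix C.

**Theorem 1 (Inapproximability).** From a Turing machine $T$ and $K\ge3$, one can compute a deterministic RA whose language has a deterministic RA with three locations if $T$ halts, and none with at most $K$ locations otherwise.

**Theorem 2 (Complete Automata).** It is undecidable whether a given complete deterministic RA is equivalent to a complete deterministic RA with at most four locations.

**Corollary 1.** Let $\varphi:\mathbb N\to\mathbb N$ be any function. No algorithm learns all languages of deterministic RAs from membership and equivalence queries, using deterministic RAs as hypotheses, and always returns at most $\varphi(n)$ locations when the minimum is $n$. Moreover, no computable function of a deterministic RA bounds the number of registers needed by a location-minimal equivalent.

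*Proof.* Fix $K\geq 3$ with $K\ge\varphi(n)$ for all $n\le3$. Answer the learner's queries using the RA of Theorem 1. The learner returns at most $K$ locations iff $T$ halts. Similarly, a computable register bound would let us decide halting by trying finitely many RAs with at most three locations. ∎

Copying is essential for these results. With injective assignments, a reachable location of an $n$-location RA has at most $n-1$ registers, so exhaustive search finds the minimum.

It is equally essential that every register holds a value. A *$\bot$-RA* has one register set for all locations. Its registers start empty and may be emptied by assignments. The test $p=x$ is false when $x$ is empty, and guards are Boolean combinations of such tests.

**Theorem 3 (Empty Registers).** From a deterministic RA, one can compute an equivalent complete deterministic $\bot$-RA with the least possible number of locations. It can be chosen to use only equality guards and else-guards.

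Any learner of deterministic RAs can thus return a location-minimal $\bot$-RA without further queries. The theorem also gives an approximation when guards are richer but registers cannot be empty.

**Corollary 2.** For complete deterministic RAs whose guards are Boolean combinations of tests $p=x$, one can compute an acceptor with at most twice the least number of locations.

*Proof.* Let $n$ be that least number. The $\bot$-RA $\mathcal B$ of Theorem 3 has at most $n$ locations. Fix a value $d$. The words using only $d$ have at most $n$ residuals, because all registers hold $d$ after them.

Use one location per such residual until a second value appears. Then enter the state that $\mathcal B$ reaches on a representative of the residual followed by the current symbol. From then on keep two distinct values, and represent each register $x$ by a pair $x,x'$. A full register is stored twice, and an empty one as the two distinct values. Replace each test $p=x$ by $p=x\wedge p=x'$. ∎

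## 6 Conclusion

For succinct register automata with copying, the least number of locations can be neither computed nor approximated. A learner's minimality guarantee must therefore restrict the competing automata or change the model. Forbidding copying and allowing empty registers each make the minimum computable.

Three questions remain open: (i) how well the minimum can be approximated for complete automata, (ii) whether the factor two in Corollary 2 can be removed, and (iii) the exact complexity of the problem in Theorem 3.

## A The Reduction in Detail

We first construct the queue system.

*Proof (of Lemma 2).* Write configurations of $T$ as words over a cell alphabet $Z$, starting from a single cell $z_0$. One step of $T$ is given by a local rule $\theta:Z^3\to Z$. We leave $\theta$ undefined exactly when the middle cell carries a halting state.

Define a partial map $\Phi$ on pairs over $Z\cup Z^2\cup\{\#\}$ by
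$$\Phi(a,b)=(a,b),\qquad \Phi((a,b),(b,c))=\theta(a,b,c)\qquad(a,b,c\in Z).$$
A single argument $\#$ is read as a blank in the first equation and as a pair of blanks in the second. The successor of a row $r=r_1\cdots r_k$ is
$$r'=\Phi(\#,r_1)\,\Phi(r_1,r_2)\cdots\Phi(r_k,\#).$$
Two successors simulate one step of $T$. So the rows from $z_0$ grow forever iff $T$ does not halt.

Let $\Delta=Z\cup Z^2\cup\{\#_0,\#_1\}$ and $q_1=\#_0z_0\#_1z_0$. Put $P(\#_i,a')=\#_i\Phi(\#,a')$, and $P(a,a')=\Phi(a,a')$ for all other $a$. Here $\Phi$ reads both markers as $\#$. From $\#_0r\#_1r$ the queue reaches $\#_0r'\#_1r'$ if $r'$ is defined, and gets stuck otherwise. This settles the non-halting case.

If $T$ halts, let $W$ be the set of all words from which the final queue is reachable. It is finite because steps never shorten a word. (W1) is clear. (W2) holds because steps are deterministic and the final queue has no successor.

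For (W3), call a word *balanced* if it equals $v_1\#_iv_2\#_{1-i}v_3$, with marker-free $v_1,v_2,v_3$ and $|v_1|+|v_3|=|v_2|+i$. Steps preserve the number of occurrences of each marker. If $v_1$ is nonempty, a step shortens $v_1$ and lengthens $v_3$ by one. Otherwise it yields $v_2\#_{1-i}v_3\#_ia$ for a letter $a$, and this word is balanced iff $|v_3|=|v_2|+i$.

Balance is thus preserved in both directions. Since $q_1$ is balanced, so is every word of $W$. No proper suffix of a balanced word is balanced. ∎

Next we verify the small acceptor.

**Lemma 4.** If $T$ halts, $\mathcal A_3$ is deterministic and accepts $\mathcal L$. In the narrow variant, adding a sink makes it complete and deterministic.

*Proof.* The two transitions of a pick test the distinct values $e$ and $f$, and the two transitions of a request exclude each other. So $\mathcal A_3$ is deterministic.

We show by induction on the input that the enabled values are exactly those allowed by $\mathcal L$. By construction, the only point to check is that the filler satisfies (R1).

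*Requests without a color.* Only $e$ is forbidden, so the default $f$ is allowed. If a token is selected instead, the request is not a probe, and so the body is ill-formed. The suffix from that token is clean. Hence the body was already ill-formed at the token, whose value therefore differs from $e$.

For a request with a color, it suffices to show that the filler is a token of the same color.

*The action $\mathsf{ask}_k$.* By (2), its color is $y\oplus hD$. If a suffix in $W$ starts at block $j$, the filler is $\mathsf{tok}_y$ of that block, with color $y\oplus h\,s(j)=y\oplus hD$. Otherwise $D=00$ and the filler is $\mathsf{res}_y$, with color $y$.

*The action $\mathsf{chk}_k$.* The filler has color $\beta_0\beta_0$, so we need $\beta=\beta_0$. In the first case of (1), (W1) gives $D=01$, and so $\beta=y_2=\beta_0$.

In the second case, let primes refer to the previous audit. We have $D_2'=1$ iff $u'\in W$. We have $D_1=1$ iff $u$ without its first letter is in $W$. That word is the successor of $u'$, so $D_1=D_2'$ by (W2). Hence $\beta=y_1\oplus y_2'=\beta_0$. In the third case both bits are $0$.

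In the narrow variant, (R1) forbids a single value, and it differs from the filler. An equality transition for this value can therefore lead to the sink, as can one for $\mathsf{new}(e)$. All other missing inputs are covered by else-transitions. ∎

## B Proof of Theorems 1 and 2

Assume that $T$ does not halt, and that a trimmed deterministic RA $\mathcal A$ with at most $K$ locations accepts $\mathcal L$, in either variant. We derive a contradiction through three lemmas. They construct a path, determine the colors of its fillers, and locate these fillers.

Write $q_i=a_i\cdots a_{n_i}$, where $a_1a_2\cdots$ lists all letters that ever enter the queue and $n_1<n_2<\cdots$. The first lemma shows that flags can be hidden from $\mathcal A$.

**Lemma 5.** There is an infinite path $\pi$ of $\mathcal A$ with the following properties.

1. It reads $\mathsf{init}$, loads each name other than $e$ once, those of $B$ first, and reads $\mathsf{new}$.
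2. Its body is well-formed, block $j$ has letter $a_j$, and the $i$th audit directly follows block $n_i$.
3. Its else-positions are exactly those of $\mathsf{init}$, the loads, $\mathsf{new}$ and the tokens.
4. No pair $\langle\tau\rangle$ is flagged. Each can be made flagged by replacing its first transition with another that has the same source and target.

*Proof.* We extend the path step by step. Its generic word always lies in $\mathcal L$, by Lemma 1(a). For the actions in item 3, a new value is allowed, so an else-transition exists. For the other actions, except requests, $e$ is allowed and a new value is not. These actions therefore have transitions, all with equality guards.

At a pair $\langle\tau\rangle$, there are transitions for all $K+1$ actions $\tau^k$. Two of them, for $k\ne k'$, have the same target. We take the one for $\tau^k$ and continue with the action $\tau_{k'}$. This gives item 4.

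It remains to find an equality transition when $\tau_{k'}$ is a request. Replace the transition for $\tau^k$ with the one for $\tau^{k'}$, and let $w$ be the generic word of this path. Then $w\,\tau_{k'}(f)\,\mathsf{show}(f)\in\mathcal L$.

Suppose the run on this word takes an else-transition for $\tau_{k'}$. The transition for $\mathsf{show}$ has an equality guard, since a new value is not allowed there. Its origin is not the position of $\mathsf{init}$, since it reads $f$. In the generic word of this run's path, the probe then has a new value and $\mathsf{show}$ has a value other than $e$. This violates (R3) and contradicts Lemma 1(a). ∎

Let $\pi_{h,i}$ be obtained from $\pi$ by flagging $\langle\mathsf{mark}\rangle$ in block $i$, and also $\langle\mathsf{sec}\rangle$ if $h=1$. These paths contain no probes and have the same else-positions as $\pi$. Colors on a path refer to its generic word.

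**Lemma 6.** On $\pi_{h,i}$, the origin of a request of color $\gamma$ is a token of color $\gamma$.

*Proof.* Let $o$ be the origin, and let $\mathit{pos}(x)$ be the position where the name $x$ receives its final value.

We first claim that, for each $x\in B\cup C_\gamma$, the positions $o$ and $\mathit{pos}(x)$ are distinct and separated. Otherwise the generic word, or the word of Lemma 1(c), gives the request the value of $x$. This word lies in $\mathcal L$, so $e\neq f$ in it. By (R2) for the generic word, each pick has its origin at $\mathsf{init}$ or $\mathsf{new}$. The bits, and hence the colors, are therefore unchanged. The request then violates (R1), which proves the claim.

*Wide variant.* Since $B$ is read first, $o$ comes after all $K+1$ positions of its names. Suppose $o$ is a load or $\mathsf{new}$. Then $\mathcal L$ allows at least $K$ of their values at $o$. Lemma 1(d) gives $K$ equality transitions for one location and action, contradicting Lemma 1(e).

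So $o$ is a token. If its color were not $\gamma$, then $\mathcal L$ would allow all $K$ values of $C_\gamma$ at $o$, with the same contradiction.

*Narrow variant.* No word can be continued in $\mathcal L$ by two of the actions $\mathsf{init}$, $\mathsf{new}$ and $\mathsf{sec}^0$. So these actions leave different locations. Since $\mathcal A$ has at most three locations, exactly one has transitions for $\mathsf{new}$. It is reached both before and after the loads, so deleting the loads from a path gives a path.

Consider a position of $\pi_{h,i}$ that carries $\mathsf{new}$, a token or a request. No equality transition available there for that action has its origin before $\mathsf{new}$. Indeed, take such a transition and delete the loads. By Lemma 1(b), its origin is now $\mathsf{init}$. All names now have that value, so the transition reads a forbidden value.

It follows that $o$ is $\mathsf{new}$ or a token. Let $C_\gamma=\{x\}$. By the claim, the preceding paragraph and Lemma 1(d), $\mathcal L$ forbids the value of $x$ at $o$. Hence $o$ is a token of color $\gamma$. ∎

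The last lemma shows that the fillers follow the front of the queue.

**Lemma 7.** On $\pi_{0,i}$, $\pi_{1,i}$ and $\pi$, the $\mathsf{ask}$ request of audit $i$ has its origin in block $i$.

*Proof.* The paths $\pi_{0,i}$ and $\pi_{1,i}$ differ only before their first token. By Lemmas 6 and 1(b), each request has the same origin on both. By Lemma 6, its two colors differ by $s(j)$ if that origin is in block $j$, and by $00$ if it is in the head. At every audit we therefore have:

1. the two paths have different bits $b_2$ iff the $\mathsf{ask}$ origin is in block $i$;
2. they have different bits $b_1$ iff it is in block $i+1$;
3. they have the same check bit, since colors never differ by $11$.

We use induction on $i$. For $i=1$, the first audit has $u=q_1$. By (1) and item 3, $b_2\oplus h$ is the same on both paths. So $b_2$ differs, and item 1 applies.

Assume the statement for $i$, so that $b_2$ differs at audit $i$ of $\pi_{0,i}$ and $\pi_{1,i}$. At audit $i+1$ of these paths, $u'=q_i$ and $u=q_iP(a_i,a_{i+1})$. This word is longer than $q_1$, so $\beta=b_1\oplus b_2'$. By item 3, $b_1$ differs. By item 2, the origin is in block $i+1$.

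From the first token of block $i+1$ onwards, $\pi_{h,i}$ and $\pi_{h,i+1}$ coincide. Lemma 1(b) transfers the origin to $\pi_{h,i+1}$ and completes the induction. In the same way it transfers the origin at audit $i$ from $\pi_{h,i}$ to $\pi$. ∎

*Proof (of Theorems 1 and 2).* Consider $\pi$ just before audit $i$. Blocks $i,\dots,n_i$ have been read. By Lemma 7, each contains the origin of a request that is still to come. These origins must be held in different registers, so $\mathcal A$ has at least $|q_i|$ registers. Since $|q_i|$ is unbounded, $\mathcal A$ does not exist.

Trimming preserves the language and determinism. The wide variant and Lemma 4 thus give Theorem 1.

For Theorem 2, use the narrow variant. Some words have no extension in $\mathcal L$, so trimming a complete deterministic acceptor removes a location. An acceptor with at most four locations would yield one with at most $K=3$, which is impossible if $T$ does not halt. If $T$ halts, Lemma 4 provides one. ∎

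## C Proof of Theorem 3

We show that any acceptor can be rebuilt on the same locations with a computable number of registers.

A value is *memorable* after a word if exchanging it with a new value changes the set of accepted continuations. Every deterministic acceptor must store the memorable values, since its state is unaffected by exchanging two values it does not store.

We use the following result of [7], which carries over directly to a finite set of actions. From a deterministic RA, one can compute an equivalent complete deterministic RA that stores exactly the memorable values, each once. Let $\mathcal M$ be this RA, with location set $Q$ and at most $r$ registers per location. Let $\mathcal A$ be any equivalent complete deterministic $\bot$-RA with $n$ locations, all reachable.

**Frames.** Let $l$ be a location of $\mathcal A$ and $v$ a word. Choose a word $u$ that leads to $l$ and shares no value with $v$. While $v$ is read, all tests against values of $u$ fail. So the location after $uv$, written $l\cdot v$, does not depend on $u$. Neither does the set of values of $v$ that are then stored.

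Let $Q_l$ contain those $q\in Q$ for which some word leads $\mathcal A$ to $l$ and $\mathcal M$ to $q$. For each $q\in Q_l$, run $\mathcal M$ on $v$ from $q$, with each register initially holding its own *placeholder*, different from all data values. The *frame* $F(l,v)$ consists of $l$ and the family of resulting states. Frames have three properties.

- (F1) Each data value in $F(l,v)$ is stored by $\mathcal A$ after $uv$. Indeed, it is memorable when $u$ is chosen to lead $\mathcal M$ to the relevant $q$.
- (F2) If $v$ and $v'$ share no value, $F(l,vv')$ is obtained by substituting the states of $F(l,v)$ into $F(l\cdot v,v')$. In particular, a value of $v'$ occurs in $F(l,vv')$ only if it occurs in $F(l\cdot v,v')$.
- (F3) $F(l,v\alpha(d))$ is obtained by *advancing* each state of $F(l,v)$ by $\alpha(d)$.

For each pair $(F,l)=(F(l',v),\,l'\cdot v)$, up to renaming, fix one witness $v$. For a value $d$ in $F$, put $\mathit{next}(F,l,\alpha,d)=l'\cdot v\alpha(d)$. A renaming that fixes a frame fixes each value in it. So $\mathit{next}$ is well defined and invariant under renaming.

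**The frame process.** This process keeps a location $l$ and a list of frames. It starts with $l_0$ and the empty list, and handles $\alpha(d)$ as follows.

1. If $d$ occurs in no frame, append $F(l,\epsilon)$ and move to $l\cdot\alpha(d)$.
2. Otherwise let $F$ be the last frame containing $d$. Delete all later frames and move to $\mathit{next}(F,l,\alpha,d)$.

In both cases, it then advances every frame by $\alpha(d)$.

**Lemma 8.** Whenever the list is $F_1,\dots,F_k$, there are words $v_1,\dots,v_k$ with pairwise disjoint values such that $F_i=F(l_i,v_i\cdots v_k)$, where $l_1=l_0$, $l_{i+1}=l_i\cdot v_i$ and $l_{k+1}=l$. The location $l$ is accepting iff the input so far is accepted by $\mathcal M$.

*Proof.* In case 1, replace $d$ in the old words by an unused value, which changes no frame. Then put $v_{k+1}=\alpha(d)$.

In case 2, with $F=F_j$, replace $v_j\cdots v_k$ by the witness $v$ for $(F_j,l)$. Choose the values of $v$ outside $F_j$ to be unused. By (F2), the earlier frames are unchanged. Now take $v\alpha(d)$ as the new $v_j$. In both cases (F3) restores the invariant.

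For the last claim, we may assume that the input is nonempty. The frame $F_1$ is never deleted and has been advanced by the whole input. So the input and $v_1\cdots v_k$ lead $\mathcal M$ to the same state. The latter word leads $\mathcal A$ to $l$. ∎

A value is *kept* if it occurs in some frame, and its *owner* is the last such frame. By (F2), $F_i$ owns exactly those of its values that come from $v_i$. By the proof of Lemma 8, a frame that owns nothing after a step never owns anything later. The list can grow without bound, but its owning part cannot.

**Lemma 9.** At any time, at most $n2^{|Q|r}$ frames own a value.

*Proof.* Let $\sigma(F)$ be the set of pairs $(q,x)$ such that the placeholder of register $x$ occurs in the state that $F$ assigns to $q$. If the bound fails, there are owning frames $F_i,F_j$ with $i<j$, $l_i=l_j$ and $\sigma(F_i)=\sigma(F_j)$. Put $u=v_i\cdots v_{j-1}$ and $w=v_j\cdots v_k$, and let $F_i$ own $c$.

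Let $w'$ share no value with $u$. By (F2), the set $\sigma(F(l_i,w'))$ determines both $\sigma(F(l_i,uw'))$ and whether $c$ occurs in $F(l_i,uw')$.

Take copies $u_1,\dots,u_m$ of $u$ on pairwise disjoint sets of new values. By downward induction on $t$, the frame $F(l_i,u_t\cdots u_mw)$ has the same $\sigma$ as $F_j$ and contains the $t$th copy of $c$. Let $u_0$ lead to $l_i$ using yet other values. Each $u_0\cdots u_{t-1}$ also leads to $l_i$. By (F1), $\mathcal A$ stores all $m$ copies of $c$ after $u_0u_1\cdots u_mw$. This is impossible for large $m$. ∎

The *view* of a kept value $c$ is the list of owning frames from its owner onwards, with $c$ marked, taken up to renaming. Different kept values have different views: equal views have equal length, hence the same owner, and they mark the same entry in it. By Lemma 9, views lie in a finite set $V$ whose size is bounded by a computable function of $n$, $|Q|$ and $r$.

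The *message* of a step on $\alpha(d)$ consists of $l$, $\alpha$, and either the view of $d$ or the fact that $d$ is not kept.

**Lemma 10.** The message determines the next location. If $d$ was not kept, the message determines whether it becomes kept, and its view. For a kept value $c$, the message and the view of $c$ determine whether $c$ stays kept, and its new view.

*Proof.* The first two claims follow from the definition of the process and (F2).

For the third, suppose first that $d$ is kept. Of the two views, the shorter list is a suffix of the longer. Together they give the owning frames from the earlier owner onwards, with both $c$ and $d$ located. If $d$ is not kept, take the list in the view of $c$.

In either case, perform the step on this sublist. By the proof of Lemma 8, $c$ stays kept iff it occurs in the first resulting frame, which is then its owner. The omitted frames after that one still own nothing. So ownership, and hence the new view, can be computed within the sublist. ∎

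*Proof (of Theorem 3).* We implement the frame process on the locations of $\mathcal A$, with one register $x_S$ for each $S\subseteq V$. We maintain this invariant: if no kept value has its view in $S$, then $x_S$ is empty, and if exactly one does, then $x_S$ holds it.

For each location and action, use one guard $p=x_{\{v\}}$ for each $v\in V$, and one else-guard over all these registers. By the invariant, exactly one guard holds, and it identifies the message. Lemma 10 gives the target location.

Set $x_S:=p$ if the input was not kept and receives a view in $S$. Otherwise set $x_S:=x_{S'}$, where $S'$ is the set of views that this message updates to views in $S$. This preserves the invariant. Transitions for messages that never arise are defined arbitrarily. By Lemma 8, the result is equivalent to $\mathcal M$.

Thus, if any complete deterministic $\bot$-RA with $n$ locations accepts the language, then one does with only equality guards and else-guards and with at most $2^{|V|}$ registers. For $n=1,2,\dots$, enumerate the finitely many such automata, and test each for determinism, completeness and equivalence with $\mathcal M$. The search succeeds by $n=|Q|$, and the first automaton found is location-minimal. ∎
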